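# A Harmonic Speed Limit for Online Optimization with Persistent Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent Evolution Strategies (PES) replace the one parameter update that evolution strategies make per inner problem with $T$ updates, one after each partial unroll. Existing theory describes the estimator at frozen parameters, and does not say how much the extra updates can achieve. We show that in high dimensions they are worth $H_T=1+\frac12+\dots+\frac1T$ ordinary updates. With $P$ parameters and $n\le P-2$ antithetic pairs, no rule that steps within the span of the current perturbation accumulators can reduce the expected log squared distance to a target by more than $nH_T/(P-n-1)$ per inner problem. This holds for every system and loss, even if the rule knows the target. We compute the optimum exactly, prove a pathwise bound that allows adaptive covariances, and show that a $1/t$ learning rate nearly attains the limit on isotropic quadratics. Correlating the perturbations over time can make PES substantially faster only by giving up smoothing.

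## 1. Introduction

Learned optimizers, hyperparameter schedules and control policies are often trained by applying evolution strategies (ES) to a long unrolled computation. Full-unroll ES waits for the computation to end before it moves the parameters. Truncated ES moves them after every partial unroll, but ignores long-range effects. Vicol et al. (2021) introduced PES to obtain frequent updates without this bias. Each particle keeps the sum of the perturbations it has received, and every gradient estimate is a linear combination of these *accumulators*.

Later work compared online ES estimators through their variance at a fixed parameter value (Vicol et al., 2023; Li et al., 2023). Such a comparison concerns one way of weighting the accumulators. It leaves open how much could be gained from better learning rates, baselines, fitness shaping or line searches.

We ask how far the accumulators can carry the parameters *under the best possible weights*. Counting dimensions does not answer this, because the accumulators of $n$ pairs have collectively spanned $\mathbb R^P$ after about $P/n$ unrolls. Indeed, a step along $\xi_{t-1}$ followed by the opposite step along $\xi_t$ is a move along the newest perturbation. The obstacle is that the first step must be chosen before that perturbation is drawn. We determine the exact cost of this restriction.

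**Contributions**

- We find the optimal expected progress over all rules that update within the span of the accumulators. The $t$-th unroll is worth $1/t$ of a fresh search direction. The result holds for $n\le P-2$ and fails at $n=P-1$.
- We construct a supermartingale that bounds progress at all times, under adaptive covariances and reset times. Without resets, PES converges at best polynomially, and we identify the exponent.
- We extend the limit to Gaussian perturbations with any temporal correlation, which gives a sharp tradeoff between speed and smoothing.
- We prove matching rates for PES with SGD on quadratic systems with memory, with the parameters updated online.

## 2. Background

**Problem Setup.** An inner problem, or *episode*, consists of $T$ partial unrolls. Unroll $t$ uses parameters $\theta_t\in\mathbb R^P$ and incurs a loss $L_t(\theta_1,\dots,\theta_t)$. Fix an initial point $\theta_0$ and a target $\theta^*\ne\theta_0$, such as a minimizer of the outer objective. For the current parameters $\theta$, write $x=\theta-\theta^*$. The *progress* is

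$$G=\ln\frac{\|x_0\|^2}{\|x\|^2}.$$

**Persistent Evolution Strategies.** In unroll $t$, an antithetic pair draws $\epsilon_t\sim\mathcal N(0,\sigma_t^2I)$, advances its two states with $\theta\pm\epsilon_t$, and observes losses $L_t^\pm$. Its gradient estimate is

$$\hat g_t=\tfrac12(L_t^+-L_t^-)\,\xi_t,\qquad \xi_t=\sum_{\tau\le t}\epsilon_\tau/\sigma_\tau^2. \tag{1}$$

The estimates of $n$ independent pairs are averaged, and the accumulators are set to zero when an episode ends. Standard PES uses a constant $\sigma_t=\sigma$.

**Accumulator Methods.** An *accumulator method* maintains $\theta$ and $n$ accumulators in $\mathbb R^P$, initially zero. It makes a sequence of moves of three kinds:

- *Extend:* add to one accumulator an increment whose law, given the history, is $\mathcal N(0,\Sigma)$ with $\Sigma\neq0$.
- *Reset:* set one accumulator to zero.
- *Update:* add to $\theta$ any vector in the span of the current accumulators.

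Every choice may depend on the history, which includes $\theta^*$, the losses, past increments and any auxiliary randomness. A *lifetime* runs from the extension of a zero accumulator to its next reset.

This model contains PES with any learning rate rule, baseline, rank transformation, norm clipping or line search, and with synchronous or staggered episodes. It makes no assumption on the losses, so hysteresis is included.

Bounds at a fixed final time also cover momentum and iterate averaging. There the final point is $\theta_0+\sum_t c_tu_t$, with deterministic $c_t$ and permitted updates $u_t$, and the partial sums form an accumulator method.

The model does not contain PES+Analytic, or optimizers such as Adam that rescale coordinates differently at each step. Their updates leave the span.

**Freshness.** A schedule is *isotropic* if its extensions and resets are fixed in advance, and each $\Sigma$ equals $\Delta I$ for a deterministic $\Delta$. The *freshness* of an extension is $\delta=\Delta/\nu$, where $\nu$ is the per-coordinate variance of the accumulator just afterwards. In standard PES, unroll $t$ has freshness $1/t$.

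## 3. Related Work

| Method | Updates per episode | No truncation bias | Smoothing radius | Total freshness per pair |
|---|---|---|---|---|
| Full-unroll ES | $1$ | ✓ | $\sigma$ | $1$ |
| Truncated ES | $T$ | ✗ | n/a | $T$ |
| ES-Single, NRES | $T$ | ✓ | $\sigma$ | $1$ |
| PES | $T$ | ✓ | $\sigma/\sqrt T$ | $H_T$ |
| Any temporal covariance | $T$ | ✓ | $\sigma_{\rm eff}$ | $\le 1+2\ln(\sigma_1/\sigma_{\rm eff})$ |

**Table 1. What one episode is worth.** The optimal expected progress lies between $n/P$ and $n/(P-n-1)$ times the last column. The smoothing radius is defined in Section 4.2.

**Online Gradient Estimation.** ES-Single (Vicol et al., 2023) and NRES (Li et al., 2023) keep one perturbation for a whole episode. Li et al. show, under a linearity assumption, that this minimizes per-unroll variance among periodic resampling schemes. Both analyses hold $\theta$ fixed. Massé and Ollivier (2020) prove local convergence under online updates for RTRL and UORO, which require derivatives. To our knowledge, no loss-independent limit on the speed of PES was known.

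**Search Along Random Directions.** The closest lower bounds are those of Jägersküpper (2007a,b). With independent isotropic directions, a constant-factor error reduction takes $\Omega(P)$ steps, even with perfect line search. We borrow from that work the idea of granting the optimizer ideal step lengths. Convergence rates and expected decrease formulas for independent subspaces appear in Kozak et al. (2019) and Hare et al. (2023). Independent directions correspond to $\delta=1$, and allow progress of order $nT/P$ per episode. For the dependent directions of PES, we replace $T$ by $H_T$.

**Controlled Random Walks.** Peres et al. (2012) prove transience of walks with adaptively chosen covariances, using a negative power of the norm and a condition on $\operatorname{tr}\Sigma/\|\Sigma\|$. Our pathwise bound follows that strategy, with a potential that couples the distance to a moving subspace with the volume of its basis.

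## 4. The Harmonic Speed Limit

We first derive the optimal expected progress. We then turn to individual runs, and to other perturbation processes.

**Derivation.** Let $R$ be the distance from $x$ to the span of the accumulators. Initially $R=\|x_0\|$, and always $R\le\|x\|$. Updates preserve $R$ and resets cannot decrease it, so only extensions can help.

Consider an extension of $\xi$ to $\xi'$. Let $Q$ project onto the orthogonal complement of the *other* accumulators, and let $M\ge P-n+1$ be the dimension of that complement. Put $\bar x=Qx$, $v=Q\xi$ and $v'=Q\xi'$. Let $\rho$ and $\rho'$ be the distances of $v$ and $v'$ from the line $\mathbb R\bar x$. Then

$$R=\|\bar x\|\frac{\rho}{\|v\|},\qquad R'=\|\bar x\|\frac{\rho'}{\|v'\|}, \tag{2}$$

except that $R=\|\bar x\|$ when $\xi=0$.

The optimizer can affect the law of $R'/R$ only through $\rho\le\|v\|$. By moving far along $v$ it can make $\rho$ small, so that the next increment has a large relative effect. However, that increment moves $v$ in $M-1$ directions transverse to $\bar x$. When $M-1\ge2$, a larger relative increment can only raise $\mathbb E\ln(\rho'/\rho)$. The best choice is therefore $\rho=\|v\|$.

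This leads to the *projection rule*: after every extension, move to the reachable point closest to $\theta^*$. Appendix A proves the following.

**Statement 4.1 (Optimal progress).** *Let $n\le P-2$, and fix a finite isotropic schedule. The projection rule maximizes $\mathbb E[G]$ over all update rules, and*

$$\max\mathbb E[G]=\sum_{\text{extensions}}\gamma_M(\delta),\qquad \gamma_M(\delta)=\int_0^\infty\frac{\sqrt{1+\delta u}-1}{u\,(1+u)^{M/2}}\,du.$$

*Moreover $\delta/M\le\gamma_M(\delta)\le\delta/(M-2)$, and $\gamma_M(\delta)/\delta\to1/(M-2)$ as $\delta\to0$. In particular, over $J$ episodes of standard PES,*

$$\frac{JnH_T}{P}\;\le\;\max\mathbb E[G]\;\le\;\frac{JnH_T}{P-n-1}. \tag{3}$$

**Algorithm.** For $L_t=\frac12\|\theta_t-\theta^*\|^2$, the projection rule can be run from loss values alone. Process the pairs one at a time, and after each extension set

$$\theta\leftarrow\theta-\frac{L_t^+-L_t^-}{2\sigma_t^2}\,\frac{v'}{\|v'\|^2}.$$

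This is the projection because $x$ is orthogonal to all accumulators before the extension, which gives $\langle x,v'\rangle=\langle x,\epsilon_t\rangle/\sigma_t^2$.

**The Threshold on the Number of Pairs.** With $n\ge P$ pairs the accumulators span everything. At $n=P-1$ they do not, but the limit already fails (Appendix B).

**Statement 4.2 (The threshold is exact).** *For standard PES with $n=P-1\ge1$, some update rule attains $\mathbb E[G]\ge(c-o(1))\,nT$ in one episode as $T\to\infty$, where $c>0$ is an absolute constant.*

### 4.1 Pathwise Analysis

A bound in expectation leaves room for lucky runs, and Statement 4.1 does not allow the covariance or the reset times to adapt. We handle both with one potential. Let $V$ be the volume of the parallelepiped formed by the nonzero accumulators. For suitable $q,s>0$, extending a nonzero accumulator cannot increase $R^{-q}V^{-s}$ in expectation. A decrease in distance must therefore be paid for by growth of the accumulators. Appendix C gives the proof.

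**Statement 4.3 (Pathwise speed limit).** *Consider any accumulator method in which every covariance satisfies $\operatorname{tr}\Sigma\ge d\|\Sigma\|$, where $d\ge n+3$. Put $k=d-n-1$, and fix $s,\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, after every move,*

$$(k-s)\,G\;\le\;\sum_j\left(\ln\frac{d\,\|\xi_j\|^2}{k\operatorname{tr}\Sigma_j}+\frac1s\ln\frac1{1-s}\right)+\frac2s\ln\frac1\varepsilon. \tag{4}$$

*The sum is over the lifetimes begun so far. Here $\Sigma_j$ is the first covariance of lifetime $j$, and $\xi_j$ is its current or final accumulator.*

*In particular, for standard PES with $n\le P-3$ and no resets, every update rule almost surely satisfies*

$$\|\theta_t-\theta^*\|^2\ge t^{-n/(P-n-1)-o(1)}. \tag{5}$$

For a completed episode of standard PES, $d=P$ and $\|\xi_j\|^2/\operatorname{tr}\Sigma_j$ has the law of $T\chi_P^2/P$. Each lifetime thus contributes about $\ln T$. The exponent in (5) matches the expected progress of the projection rule, which is $(n/(P-n-1)+o(1))\ln t$ by Statement 4.1.

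Statement 4.3 also applies after linear changes of variables. A preconditioner that is fixed during each lifetime simply changes $\Sigma$. For a quadratic outer objective with Hessian $A\succeq0$, apply the statement to $A^{1/2}\theta$ and $A^{1/2}\xi$. For standard PES this bounds the decrease in *log excess loss*, with $d=\operatorname{tr}A/\|A\|$.

### 4.2 Speed and Smoothing

One might hope to avoid the limit by correlating the perturbations over time and redesigning the accumulator. However, unbiasedness forces the accumulator to be the classical likelihood-ratio score (Glynn, 1990), which is a martingale. Appendix D gives the details.

**Statement 4.4 (Speed costs smoothing).** *Let $(\epsilon_1,\dots,\epsilon_T)\sim\mathcal N(0,C\otimes I)$, where $C$ is any covariance matrix with $C_{11}=\sigma_1^2>0$. Suppose each $\xi_t$ is an integrable function of $\epsilon_1,\dots,\epsilon_t$ such that*

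$$\mathbb E[\xi_t\,L_t(\theta+\epsilon_1,\dots,\theta+\epsilon_t)]=\nabla_\theta\,\mathbb E[L_t(\theta+\epsilon_1,\dots,\theta+\epsilon_t)]$$

*for all bounded smooth $L_t$ with bounded gradient. Define $\sigma_{\rm eff}$ so that the supremum of $\|\nabla_\theta\mathbb E[L_T]\|$ over losses with $|L_T|\le1$ is $\sqrt{2/\pi}/\sigma_{\rm eff}$, as it is for ordinary Gaussian smoothing of that radius.*

*With $n\le P-2$ independent pairs, every rule that updates within the span of the current $\xi_t$'s has expected progress per episode at most*

$$\frac{n}{P-n-1}\left(1+2\ln\frac{\sigma_1}{\sigma_{\rm eff}}\right). \tag{6}$$

Making an episode worth $W$ updates therefore shrinks the smoothing radius by a factor of at least $e^{(W-1)/2}$. The bracket in (6) cannot be improved. Choose independent perturbations for which the accumulator variance grows geometrically from $\sigma_1^{-2}$ to $\sigma_{\rm eff}^{-2}$. Their total freshness tends to the bracket as $T\to\infty$.

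## 5. Applications

We now show that the ordinary PES estimate with SGD comes close to the limit, including on systems with memory. All results in this section are analytic.

### 5.1 Quadratic Systems with Memory

Suppose that $L_t=\ell(\theta_t,\dots,\theta_{t-m})$ for $t>m$, with $\ell$ quadratic. Let $g_u$ be the gradient of $\ell$ in its lag-$u$ argument at $(\theta,\dots,\theta)$. Assume that for all $\theta$,

$$\sum_{u=0}^m g_u=Ax,\qquad 0\prec\mu I\preceq A\preceq I,\qquad \sum_{u=0}^m\|g_u\|\le B\|Ax\|.$$

Necessarily $B\ge1$. A finite $B$ exists whenever $(\theta^*,\dots,\theta^*)$ minimizes $\ell$.

Divide the episode into blocks of $b$ unrolls, and hold $\theta$ and the scale $\sigma_j$ fixed in block $j$. Average (1) over the pairs and over the last $b-m$ unrolls of the block, and then take one SGD step. States and accumulators persist across blocks. Let $\nu_j$ be the accumulator variance after block $j$, with $\nu_0=0$, and put $\delta_j=1-\nu_{j-1}/\nu_j$.

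**Statement 5.1 (PES attains the limit).** *Let $\omega=1-3mB^2/b>0$. With learning rates $\alpha_j=\mu\omega n\delta_j/(P+n+1)$,*

$$\mathbb E[G]\ge\frac{\mu^2\omega\,n}{P+n+1}\sum_j\delta_j.$$

The proof is in Appendix E. Two schedules are of particular interest.

**Harmonic Learning Rates.** Take $m=0$, $b=1$, $A=I$ and constant $\sigma$. The procedure is then the original PES algorithm with learning rate $n/((P+n+1)t)$, where $t$ restarts in each episode. Its progress per episode satisfies

$$\frac{nH_T}{P+n+1}\le\mathbb E[G]\le\frac{nH_T}{P-n-1}.$$

When $n\ll P$, even knowing the target would improve on this schedule by only a factor of $1+O(n/P)$. For $A=I$ and any fixed $m$ and $B$, taking $b\approx\ln T$ gives the same lower bound up to a factor of $1-o(1)$.

**Infinite Inner Problems.** Take $\sigma_j=\beta^j$ with $0<\beta<1$. Then $\delta_j\ge1-\beta^2$, so expected progress is linear in time, even with one pair and no resets. By (5), no learning rate achieves this at constant $\sigma$ when $n\le P-3$. By (6), the exponential decay of the smoothing radius is necessary.

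### 5.2 Learned Optimizer Training

The learned optimizer task of Li et al. (2023) has $P=1762$ and 1000 inner steps. Take $n=100$ pairs and $T=1000$ unrolls, so that $H_T\approx7.49$. The optimal expected progress per episode is about $0.06$ for full-unroll ES or NRES. For PES it lies between $0.42$ and $0.46$. With independent directions in every unroll it would exceed $56$.

## 6. Conclusion

We determined how much an optimizer can achieve by reweighting the accumulators of PES. When parameters outnumber pairs, the $T$ updates of an episode are worth about $H_T$ independent ones, and a harmonic learning rate nearly realizes this value on isotropic quadratics. Substantially faster progress requires less smoothing, perturbations of low effective rank, or updates outside the span of the accumulators. Whether the coordinatewise rescaling in Adam yields such a gain remains open.

# Supplementary Material

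Appendices A to E prove the five statements in order. Throughout, $\zeta$ is a standard normal scalar.

In Appendices A to C, the vector $x$ and the nonzero accumulators are almost surely linearly independent at all times. Updates and resets preserve this property, and an extension preserves it because $\rho'>0$ almost surely. Hence (2) is well defined, and $M$ is deterministic for an isotropic schedule.

## A. Proof that the Projection Rule is Optimal

**One Extension.** In an isotropic schedule, the accumulators are independent isotropic Gaussians whose law does not depend on the update rule. Thus

$$\|v\|^2\sim(\nu-\Delta)\chi^2_M,\qquad \|v'\|^2\sim\nu\chi^2_M,\qquad M\ge3.$$

Suppose first that $\xi\ne0$. By (2),

$$\ln\frac{R^2}{R'^2}=\ln\frac{\|v'\|^2}{\|v\|^2}-\ln\frac{\rho'^2}{\rho^2}. \tag{7}$$

Given the history, $\rho'/\rho$ has the law of $\|e+az\|$, where $e$ is a unit vector, $z\sim\mathcal N(0,I_{M-1})$ and $a=\sqrt\Delta/\rho$. This norm is at least $|1+a\zeta|$ with $\zeta=\langle e,z\rangle$. The density of $1+a\zeta$ is below $1$ on $[-\frac12,\frac12]$ for every $a$. The positive part of (7) is therefore integrable under every rule, and we may take and sum expectations.

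The function $\ln\|\cdot\|$ is subharmonic in dimension $M-1\ge2$, so its spherical means about $e$ are nondecreasing in the radius. Hence $\mathbb E\ln\|e+az\|$ is nondecreasing in $a$. The first term of (7) does not depend on the rule. Since $\rho\le\|v\|$, the expectation of (7) is largest when $\rho=\|v\|$, that is, when $\bar x\perp v$.

**The Value of an Extension.** Suppose now that $\bar x\perp v$, which includes the case $\xi=0$. Then $R^2/R'^2=\|v'\|^2/\rho'^2$. Also

$$\|v'\|^2=\rho'^2+\Delta\zeta^2,$$

where $\sqrt\Delta\,\zeta$ is the component of the increment along $\bar x$, and is independent of $\rho'$. Dividing Laplace transforms gives

$$\mathbb E\,e^{-\lambda\rho'^2}=(1+2\lambda\nu)^{-M/2}(1+2\lambda\Delta)^{1/2}.$$

Apply the identity $\ln(y/y')=\int_0^\infty(e^{-\lambda y'}-e^{-\lambda y})\,d\lambda/\lambda$ and Tonelli's theorem, and substitute $u=2\lambda\nu$. This yields $\mathbb E\ln(R^2/R'^2)=\gamma_M(\delta)$.

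**Combining the Moves.** Updates and resets do not decrease $R$, and $G\le\ln(\|x_0\|^2/R^2)$. Summing over extensions gives the upper bound. Under the projection rule, $x$ is orthogonal to all accumulators before each extension, before each reset, and at the end. Every inequality used is then an equality.

**Bounds on $\gamma_M$.** We have $\sqrt{1+\delta u}-1\le\delta u/2$, and the ratio of the two sides tends to $1$ as $\delta\to0$. Also $\frac12\int_0^\infty(1+u)^{-M/2}du=1/(M-2)$. This gives the upper bound, and the limit follows by dominated convergence.

Concavity in $\delta$ gives $\gamma_M(\delta)\ge\delta\gamma_M(1)$. When $\delta=1$, the inequality $-\ln y\ge1-y$ gives $\gamma_M(1)\ge\mathbb E[1-\rho'^2/\|v'\|^2]=1/M$. Finally, (3) follows from $P-n+1\le M\le P$. ∎

## B. Proof that the Threshold is Exact

Extensions in the first unroll cannot increase $R$. In unroll $t\ge2$ we have $M=2$ and $\|v\|^2\sim(t-1)\Delta\chi^2_2$.

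The vector $v$ lies in the span of the accumulators. Adding a multiple of it to $x$ can set $\rho$ to any value in $(0,\|v\|]$. Before each extension, choose $\rho=\min(\sqrt\Delta,\|v\|)$. Then $\rho'/\rho$ has conditional law $|1+a\zeta|$, with $a=\max(1,\sqrt\Delta/\|v\|)$.

By symmetry and Jensen's inequality,

$$2\,\mathbb E\ln|1+\zeta|=\mathbb E\ln|1-\zeta^2|\le\ln\mathbb E|1-\zeta^2|=\tfrac12\ln\frac{8}{\pi e}=:-c<0.$$

The event $a>1$ has probability $O(1/t)$. Since $\ln|1+a\zeta|\le a|\zeta|$, its contribution to $\mathbb E\ln(\rho'/\rho)$ is at most $\mathbb E[\sqrt\Delta/\|v\|]=O(t^{-1/2})$.

The first term of (7) has mean $\ln(t/(t-1))\ge0$. Each extension therefore contributes at least $c-O(t^{-1/2})$. A final projection makes $\|x\|=R$. ∎

## C. Proof of the Pathwise Speed Limit

Let $k\ge2$ and $0<s<1$, and put $q=s(k-s)$ and $p=q-s$. Then $0<p<q$, and $k-1-q=(1-s)(k-1-s)>0$. For a unit vector $e$, let $\rho(v)$ be the distance from $v$ to $\mathbb Re$, and define

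$$U(v)=\rho(v)^{-q}\,\|v\|^{p}.$$

**Lemma.** *Let $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge M$, for a real number $M\ge k+2$. Then:*

1. *$\mathbb E\,U(v+\eta)\le U(v)$ whenever $\rho(v)>0$.*
2. *$\mathbb E\,U(\eta)\le(1-s)^{-1/2}(M-2)^{-s/2}$.*

*Proof of 1.* Write $r=\|v\|$, $\hat v=v/r$ and $S=\rho/r$. Let $a$ be the unit vector along the component of $v$ orthogonal to $e$. For $f=-\ln U$,

$$\nabla^2f=\Big(\frac q{\rho^2}-\frac p{r^2}\Big)I-D,\qquad D=\frac{q}{\rho^2}(ee^\top+2aa^\top)-\frac{2p}{r^2}\hat v\hat v^\top.$$

The coefficient of $I$ is nonnegative. By Cauchy–Schwarz, $\hat v\hat v^\top\preceq(1-S^2/2)(ee^\top+2aa^\top)$. Since $pS^2(2-S^2)\le q$, it follows that $D\succeq0$. The assumptions on $\Sigma$ now give

$$\operatorname{tr}(\Sigma\nabla^2f)\ge(k+2)\Big(\frac q{\rho^2}-\frac p{r^2}\Big)-\operatorname{tr}D=\frac{q(k-1)}{\rho^2}-\frac{pk}{r^2}.$$

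Also,

$$\nabla f^\top\Sigma\nabla f\le\|\nabla f\|^2=\frac{q^2}{\rho^2}+\frac{p^2-2pq}{r^2}.$$

Our exponents satisfy $p(k+p-2q)=q(k-1-q)$. Subtracting the two bounds,

$$\frac{\operatorname{tr}(\Sigma\nabla^2U)}{U}\le q(k-1-q)\Big(\frac1{r^2}-\frac1{\rho^2}\Big)\le0. \tag{8}$$

To remove the singularity, append to $v$ a coordinate equal to $h>0$, on which $\Sigma$ vanishes. The function $U_h=(\rho^2+h^2)^{-q/2}(r^2+h^2)^{p/2}$ is smooth, with polynomially bounded derivatives. By (8) in the larger space,

$$\frac{d}{dt}\mathbb E\,U_h(v+\sqrt t\,\eta)=\tfrac12\,\mathbb E\operatorname{tr}\big(\Sigma\nabla^2U_h(v+\sqrt t\,\eta)\big)\le0.$$

Hence $\mathbb E\,U_h(v+\eta)\le U_h(v)$. Let $h\to0$ and apply Fatou's lemma.

*Proof of 2.* Let $z=\langle e,\eta\rangle$, which has variance at most $1$. Given $z$, the vector $\eta-ze$ is Gaussian with covariance

$$\Sigma'=\Sigma-\frac{\Sigma ee^\top\Sigma}{e^\top\Sigma e},$$

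or $\Sigma'=\Sigma$ if the denominator vanishes. We have $\Sigma'\preceq I$ and $\operatorname{tr}\Sigma'\ge M-1$. Concavity of the logarithm, applied to each eigenvalue, gives

$$\mathbb E[e^{-\lambda\rho(\eta)^2}\mid z]\le\det(I+2\lambda\Sigma')^{-1/2}\le(1+2\lambda)^{-(M-1)/2}.$$

The right side is the Laplace transform of $Y\sim\chi^2_{M-1}$.

In terms of $y=\rho^2$, we have $U=y^{-s/2}(1+z^2/y)^{p/2}$. Both $y^{-s/2}$ and $\ln(1+z^2/y)$ are nonnegative mixtures of the functions $e^{-\lambda y}$. Such mixtures are closed under products and sums, so $U$ is one too. In addition, $U$ increases with $z^2$. We may therefore replace $(\rho^2,z)$ by an independent pair $(Y,\zeta)$. Independence of a ratio and a sum of gamma variables then gives

$$\mathbb E\,U(\eta)\le\mathbb E\Big[\Big(\frac{Y}{Y+\zeta^2}\Big)^{-q/2}\Big]\;\mathbb E\big[(Y+\zeta^2)^{-s/2}\big].$$

The second factor is at most $(M-2)^{-s/2}$, by Jensen's inequality and $\mathbb E[1/\chi_M^2]=1/(M-2)$.

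The first factor is a moment of $\mathrm{Beta}(\frac{M-1}2,\frac12)$. The digamma function $\psi$ is concave, so for $y>\frac12$,

$$\psi(y+\tfrac12)-\psi(y)\le\tfrac12\big[\psi(y+\tfrac12)-\psi(y-\tfrac12)\big]=\frac1{2y-1}.$$

Since $q\le s(M-2)$, the logarithm of the first factor satisfies

$$\frac12\int_0^q\Big[\psi\Big(\frac{M-w}2\Big)-\psi\Big(\frac{M-1-w}2\Big)\Big]dw\le\frac12\int_0^q\frac{dw}{M-2-w}\le\frac12\ln\frac1{1-s}.\quad∎$$

**The Supermartingale.** Put $\kappa_j=(1-s)^{1/2}(k\operatorname{tr}\Sigma_j/d)^{s/2}$, and let $V=1$ when all accumulators are zero. Define

$$Z=\Big(\frac{\|x_0\|}{R}\Big)^{q}\,V^{-s}\prod_{j\text{ ended}}\|\xi_j\|^{-s}\prod_{j\text{ begun}}\kappa_j.$$

Initially $Z=1$, and updates do not change $Z$. A reset cannot decrease $R$, and it divides $V$ by at most $\|\xi_j\|$. It therefore cannot increase $Z$.

For an extension, let $V_0$ be the volume formed by the other nonzero accumulators. Then $V'=V_0\|v'\|$. Taking $e=\bar x/\|\bar x\|$, equation (2) gives

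$$R'^{-q}V'^{-s}=\|\bar x\|^{-q}V_0^{-s}\,U(v').$$

Before the extension, the same formula holds with $U(v)$ in place of $U(v')$, or with $1$ if $\xi=0$.

The matrix $Q\Sigma Q/\|\Sigma\|$ is at most $I$, and its trace is at least $M:=\operatorname{tr}\Sigma/\|\Sigma\|-n+1\ge k+2$. Since $U$ is homogeneous of degree $-s$, the Lemma applies after rescaling. Part 1 handles $\xi\ne0$. If $\xi=0$, a lifetime $j$ begins, and

$$\|\Sigma\|(M-2)=\operatorname{tr}\Sigma-(n+1)\|\Sigma\|\ge k\operatorname{tr}\Sigma/d.$$

Part 2 then bounds the conditional mean of $\kappa_jU(v')$ by $1$. Thus $Z$ is a nonnegative supermartingale.

**Completing the Proof.** By Ville's inequality, $Z\le1/\varepsilon$ at all times with probability at least $1-\varepsilon$. We have $R\le\|x\|$, and $V$ is at most the product of the norms of the nonzero accumulators. Hence

$$\frac q2\,G\le\ln\frac1\varepsilon+\sum_j\big(s\ln\|\xi_j\|-\ln\kappa_j\big).$$

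Multiplying by $2/s$ gives (4).

Without resets there are $n$ lifetimes. Each has $\|\xi\|^2\le t^{1+o(1)}$ after $t$ unrolls, almost surely, by the law of the iterated logarithm. Letting $\varepsilon\to0$ gives $\limsup_t G/\ln t\le n/(k-s)$ almost surely. Letting $s\to0$ along a sequence gives (5). ∎

## D. Proof that Speed Costs Smoothing

Let $C_t$ be the leading $t\times t$ block of $C$. For $a\in\ker C_t$ and a unit vector $e$, consider the loss $\sin\big(\sum_\tau a_\tau\langle e,\theta_\tau-\theta\rangle\big)$, centered at a fixed $\theta$. It vanishes almost surely at the perturbed parameters, while its smoothed gradient there is $(\mathbf 1^\top a)e$. Unbiasedness forces $\mathbf 1^\top a=0$. Hence $C_tw=\mathbf 1$ has a solution $w$.

Gaussian integration by parts shows that $\sum_{\tau\le t}w_\tau\epsilon_\tau$ satisfies the unbiasedness identity. Its difference from $\xi_t$ is thus orthogonal to all sines and cosines of linear forms in $\epsilon_1,\dots,\epsilon_t$. By uniqueness of Fourier transforms, the difference is zero almost surely.

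It follows that $\operatorname{Cov}(\xi_t,\epsilon_\tau)=I$ for all $\tau\le t$. The increment $\xi_t-\xi_{t-1}$ is therefore an isotropic Gaussian vector that is uncorrelated with, and hence independent of, the earlier perturbations. After omitting zero increments, we have an isotropic schedule.

Let $\nu_t$ be the per-coordinate variance of $\xi_t$. Then $\nu_1=\sigma_1^{-2}$. Approximating $L_T=\operatorname{sign}\langle e,\xi_T\rangle$ by smooth functions shows that

$$\sup_{|L_T|\le1}\|\mathbb E[\xi_TL_T]\|=\mathbb E|\langle e,\xi_T\rangle|=\sqrt{2\nu_T/\pi},$$

so $\nu_T=\sigma_{\rm eff}^{-2}$. The total freshness of a lifetime is

$$1+\sum_{t=2}^T\Big(1-\frac{\nu_{t-1}}{\nu_t}\Big)\le1+\ln\frac{\nu_T}{\nu_1}.$$

Statement 4.1 now gives (6). ∎

## E. Proof that PES Attains the Limit

Condition on the history before block $j$, and number the unrolls of the block $1,\dots,b$. Put $c=b-m$, and set $g_u=0$ for $u\notin\{0,\dots,m\}$.

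Consider one pair, with incoming accumulator $\xi$ and perturbations $\sigma_jz_1,\dots,\sigma_jz_b$. For $t>m$ the loss depends only on parameters used within the block, so

$$\tfrac12(L_t^+-L_t^-)=\sigma_j\sum_\tau\langle g_{t-\tau},z_\tau\rangle.$$

The sum of this pair's last $c$ estimates is therefore

$$Y=\sigma_j\xi\sum_{\tau=1}^b\langle w_{1\tau},z_\tau\rangle+\sum_{a,\tau=1}^bz_a\langle w_{a\tau},z_\tau\rangle,\qquad w_{a\tau}=\sum_{t=\max(a,m+1)}^bg_{t-\tau}.$$

Its mean is $\sum_\tau w_{\tau\tau}=cAx$. The two terms are uncorrelated, and Wick's formula gives

$$\operatorname{tr}\operatorname{Var}(Y)=\sigma_j^2\|\xi\|^2\sum_\tau\|w_{1\tau}\|^2+P\sum_{a,\tau}\|w_{a\tau}\|^2+\sum_{a,\tau}\langle w_{a\tau},w_{\tau a}\rangle.$$

Fix $a$. At most $c$ of the windows $[\tau,\tau+m]$ lie inside the range of $t$, and for these $w_{a\tau}=Ax$. At most $2m$ other windows meet that range, and for these $\|w_{a\tau}\|\le B\|Ax\|$. Applying Cauchy–Schwarz to the last sum,

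$$\operatorname{tr}\operatorname{Var}(Y)\le\big(\sigma_j^2\|\xi\|^2+(P+1)b\big)(c+2mB^2)\,\|x\|^2.$$

Let $\hat g$ be the average of $Y/c$ over the $n$ conditionally independent pairs. Since $x$ and $\xi$ are dependent, we divide by $\|x\|^2$ before averaging over the history. We then use three facts:

$$\mathbb E\|\xi\|^2=P\nu_{j-1},\qquad \sigma_j^2\nu_{j-1}+b=\frac b{\delta_j},\qquad \frac{c^2}{b(c+2mB^2)}\ge\frac{c-2mB^2}{b}\ge\omega.$$

They give

$$\mathbb E\frac{\|\hat g\|^2}{\|x\|^2}\le1+\frac{(P+1)\,b\,(c+2mB^2)}{n\delta_jc^2}\le\frac{P+n+1}{\omega n\delta_j}=\frac\mu{\alpha_j}.$$

The conditional mean of $\hat g$ is $Ax$, and $\langle x,Ax\rangle\ge\mu\|x\|^2$. Hence

$$\mathbb E\frac{\|x-\alpha_j\hat g\|^2}{\|x\|^2}\le1-2\mu\alpha_j+\mu\alpha_j=1-\mu\alpha_j.$$

Since $-\ln y\ge1-y$, block $j$ contributes at least $\mu\alpha_j$ to $\mathbb E[G]$. Summing over the blocks completes the proof. ∎
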